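# Necessary and Sufficient Conditions for Generic Identifiability of Deep Generalized Additive Partial-Mastery Models with Analytic Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized additive partial-mastery cognitive diagnosis model (GaPM-CDM) writes each item response function as a sum of unknown monotone functions of latent attributes. It appears to need no factor rotation, but it excludes interactions. This paper studies a model in which additive units are composed along an unknown directed acyclic graph, every item has its own unknown link, and the attributes have an unknown joint density. We assume real-analytic functions and a true response map that is one-to-one and nonsingular. Three conditions on the graph are shown to be necessary and sufficient for a generic model to be the unique smallest representation of its true-score distribution. They identify the number of attributes, their distribution, the hidden units, the graph and all the functions, up to labels and scales. For fully connected layers on $K\ge2$ attributes, the conditions say exactly that every later layer has at least $K+1$ nodes. Hence $K+1$ normal or Poisson items suffice at any depth. For long binary tests, a penalized sieve marginal likelihood estimator consistently selects the number of attributes, the depth and the widths, and recovers the response functions and the copula. This last result assumes a layered model, a Gaussian copula, a compact analytic function class, and items that accumulate at a generic test without bottlenecks.

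## 1. Introduction

Cognitive diagnosis models (CDMs) measure several attributes, such as skills or symptoms, from responses to test items. Partial-mastery CDMs (PM-CDMs; Shang et al., 2021) treat these attributes as continuous. Cárdenas-Hurtado et al. (2025) introduced the GaPM-CDM, in which each item response function (IRF) is a sum of nonparametric monotone functions of the attributes. In their simulations, the attributes were recovered without a **Q**-matrix and without rotation, although linear factor models do not allow this. They proved generic identifiability for a step-function approximation. They left open the identifiability of models with interactions, other response types, consistency of the sieve estimator, and a criterion for model selection.

These questions share a concern. Real items combine skills nonadditively, often through intermediate skills that several items use. If the absence of rotational indeterminacy depends on exact additivity of the response probabilities, it offers little support for interpreting the attributes in such tests.

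Existing results do not resolve this concern. Douglas (2001) and He (2023) established asymptotic identifiability of nonparametric IRFs with one attribute. Wu et al. (2026) obtained local identifiability of parametric PM-CDMs. Cui and Xu (2026) allowed an unknown attribute distribution, with a known link and linear predictors that remain subject to rotation. The closest result is that of Lachapelle et al. (2023) for additive decoders. For $K$ scalar attributes, it assumes one additive layer, identity links, and a rank condition that requires at least $2K$ outputs. Brady et al. (2024) and Matthes et al. (2025) added polynomial interactions under related conditions on higher derivatives. Other identifiable nonlinear or deep models use anchor items (Moran et al., 2022), mixture priors (Kivva et al., 2022), or discrete layers (Gu and Dunson, 2023). Fefferman (1994) reconstructed generic neural networks with a known activation and observed inputs.

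This paper shows that the phenomenon persists under unknown links and under composition to any depth. We call the resulting model the deep GaPM-CDM. With observed inputs, such compositions are the nested additive models of Horowitz and Mammen (2007) and the Kolmogorov–Arnold networks of Liu et al. (2024). Here the inputs, their number, their distribution and the graph are all unknown. For analytic functions and a regular generic true model, as defined in Section 3, we prove three results.

1. If the graph has no bottleneck, every competing network with the same true-score distribution contains every true attribute and hidden unit among its own nodes. The exceptional set depends on a bound on the competitor's size (Theorem 3.1).
2. The true model is the unique smallest representation if and only if its graph has no bottleneck, no nested families and no reversal (Theorem 3.2). For one layer, these are explicit conditions on the **Q**-matrix.
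3. For layered models and long binary tests, a penalized sieve likelihood consistently selects the architecture and estimates the IRFs and the Gaussian copula, under compactness and a condition on the item pool (Theorem 3.3).

The earlier additive results use the vanishing of mixed derivatives, which links and depth destroy. We instead differentiate the equality between two representations with respect to the Taylor coefficients of one true function. The competitor must then reproduce every power of that function's argument, and it can do so only if it has that argument as a node.

Several ingredients are classical. The linearization resembles Terracini's lemma, and the use of Taylor coefficients to study superpositions goes back to Hilbert and Ostrowski (1920). Lemma A1 concerns linear superpositions in the sense of Vitushkin and Henkin (1967), and its proof adapts the standard comparison of filtrations for differential operators (Hotta et al., 2008). Uniqueness for one additive layer with $K+1$ outputs and identity links is the subject of the Lie–Wirtinger theorem (see Little, 1983).

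Section 2 gives two examples of indeterminacy. Section 3 presents the model and the results, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2. Motivating examples

### 2.1 Rotation

Let $\pi_j(\mathbf U)=F_j(\mathbf a_j^\top\mathbf U)$ with positive slopes. A small rotation of $\mathbf U$ and of the $\mathbf a_j$ keeps the slopes positive and leaves the response distribution unchanged. A positive result must therefore exclude some special functions. This is why we study generic identifiability (Allman et al., 2009).

### 2.2 Reversal

Some indeterminacies persist for all functions. Consider four items with

$$\pi_1=F_1(U_1),\quad \pi_2=F_2(U_2),\quad \pi_3=F_3\{a(U_1)+b(U_3)\},\quad \pi_4=F_4\{c(U_2)+d(U_3)\},$$

where all functions are strictly increasing. Let $V_1$ and $V_2$ be the two sums, and let $V_3=-U_3$. Then $a(U_1)=V_1-b(-V_3)$ and $c(U_2)=V_2-d(-V_3)$. We obtain another monotone model of the same size, in which items 3 and 4 are the single-attribute items. Theorem 3.2 determines all graphs on which generic identifiability fails.

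## 3. A Deep Generalized Additive Partial-Mastery CDM

### 3.1 Review of GaPM-CDM

In the GaPM-CDM, binary responses $Y_1,\dots,Y_J$ are independent given $\mathbf U\in[0,1]^K$, which follows a Gaussian copula. Their conditional means are

$$\pi_j(\mathbf U)=\sum_{k=1}^K\alpha_{jk}q_{jk}g_{jk}(U_k).\tag{1}$$

The $g_{jk}$ are monotone, the weights $\alpha_{jk}$ are nonnegative, and $q_{jk}$ indicates whether item $j$ measures attribute $k$. Below, the weights are absorbed into the functions.

### 3.2 Model Specification of the Deep GaPM-CDM

Consider a directed acyclic graph on nodes $1,\dots,n$, with parents numbered before their children. The first $K$ nodes are the *attributes* and have no parents. Every other node $i$ is a *unit*, with a nonempty parent set $\mathrm{pa}(i)$ and a *family* $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. Item $j$ is attached to a node $o(j)$, called an *item node*. Define

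$$z_k(\mathbf u)=u_k\quad(k\le K),\qquad z_i(\mathbf u)=\sum_{p\in\mathrm{pa}(i)}g_{ip}(z_p(\mathbf u))\quad(i>K),\qquad \pi_j(\mathbf u)=F_j(z_{o(j)}(\mathbf u)).\tag{2}$$

The density of $\mathbf U$ is positive on a connected open set $\Omega\subseteq\mathbb R^K$ and zero elsewhere. Each component $g_{ip}$ and each link $F_j$ is real-analytic on an open interval containing the range of its argument, and is nondecreasing on that range. The IRFs are bounded. A *model* consists of the graph, the functions and the density.

A model is *layered* if its nodes form layers $0,\dots,D$, with the attributes as layer 0, the item nodes as layer $D$, and edges only from one layer to the next. It is *fully connected* if all such edges are present.

**Example 3.1.** One layer with identity links gives (1) with analytic components. Components $a_{jk}\Phi^{-1}(u_k)$ with $a_{jk}\ge0$ and logistic links give compensatory item response models. Components $\log u_k$ and links $b_j+c_je^t$ give the conjunctive PM-DINA model. Further units give nonnegative sums of such products, or intermediate skills shared by several items. All of these are allowed as competitors to the true model.

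Only the true model is required to be *regular*, meaning that:

- its graph is *reduced*: $K\ge2$, every unit has at least two parents, and every node has a directed path to an item node;
- $\Omega$ is bounded, and each component and link is analytic with positive derivative on the closure of the range of its argument;
- $\boldsymbol\pi=(\pi_1,\dots,\pi_J)^\top$ is one-to-one on $\overline\Omega$, with Jacobian of rank $K$.

Paths may have length zero. A unit with one parent can be absorbed into the functions applied to it, so a single-attribute item is attached directly to its attribute.

### 3.3 Identifiability

We mark a competing model by tildes and denote its attributes by $\mathbf V$. Two models are *observationally equivalent* if their true-score vectors $\boldsymbol\pi(\mathbf U)$ and $\tilde{\boldsymbol\pi}(\mathbf V)$ have the same distribution.

**Remark 3.1 (Response types).** For conditionally independent Poisson responses with means $\pi_j(\mathbf U)$, the factorial moments of $\mathbf Y$ are the moments of the bounded vector $\boldsymbol\pi(\mathbf U)$. For normal responses with unknown variances, $\sigma_j^2=\lim_{t\to\infty}2t^{-2}\log \mathbb E e^{tY_j}$, and division of characteristic functions removes the noise. In both cases, the response distribution determines the true-score distribution for any $J$. Binary responses are treated in Section 3.4.

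Two models *coincide up to labels and scales* if their nodes can be matched so that the following holds. They have the same attributes and the same map $o$. There are continuous strictly increasing functions $h_i$, affine when $i$ is a unit, such that $\mathbf h(\mathbf v)=(h_k(v_k))_{k\le K}$ satisfies

$$\mathbf h(\mathbf V)\overset{d}{=}\mathbf U,\qquad z_i\circ\mathbf h=h_i\circ\tilde z_i,\qquad \tilde F_j=F_j\circ h_{o(j)},\qquad g_{ip}\circ h_p-h_i\circ\tilde g_{ip}\ \text{ is constant}.\tag{3}$$

Absent edges count as zero functions. If the attributes have uniform margins in both models, then $\mathbf h$ is the identity, so the IRFs and the copulas agree.

Idle nodes can always be added, so some restriction on size is unavoidable. A competitor is *no larger* if it has fewer nodes, or has equally many nodes and no more edges. A model is *identifiable* if it coincides, up to labels and scales, with every observationally equivalent model that is no larger.

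To define genericity, put

$$\gamma_{ip,l}(\mathbf u)=g_{ip}^{(l)}(z_p(\mathbf u))/l!,\qquad l\ge1.$$

For each reduced graph and each integer $M$, Section A2 provides a nonzero polynomial $\Psi_M$ in finitely many of these quantities. A regular model is *$M$-generic* if $\Psi_M(\boldsymbol\gamma(\mathbf u))\ne0$ for some $\mathbf u\in\Omega$. By analyticity, this then holds for almost every $\mathbf u$. *Generic* means $n$-generic. The definition places no restriction on the links or the density.

**Remark 3.2 (The exceptional set is negligible).** Let $d\ge1$ bound the derivative orders in $\Psi_M$. Add a small polynomial of degree at most $d$ to every component of a regular model. The result is still regular. At a fixed $\mathbf u$, the map from the added coefficients to the Taylor coefficients of orders $0,\dots,d$ has a block triangular Jacobian with invertible diagonal blocks. Hence almost every such perturbation is $M$-generic.

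Similarly, suppose the components are independent random analytic functions, and any finitely many derivatives at a fixed point have a joint density. Conditioning node by node shows that, almost surely, the model is $M$-generic for all $M$ whenever it is regular.

Our conditions involve only the graph.

**Condition 3.1 (No bottleneck).** The attribute set is the only set of at most $K$ nodes that meets every directed path from an attribute to an item node.

**Condition 3.2 (No nested families).** No family is contained in the family of another unit.

A *reorientation* gives each node a sign $s_i\in\{-1,1\}$ and each unit $m$ a *head* $\eta(m)\in\mathrm{fa}(m)$, subject to four rules:

1. Item nodes have sign $+1$.
2. The heads are distinct, and the edges from $\mathrm{fa}(m)\setminus\{\eta(m)\}$ to $\eta(m)$, over all units $m$, form an acyclic graph.
3. If $\eta(m)=m$, all members of $\mathrm{fa}(m)$ have the same sign.
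4. If $\eta(m)\ne m$, then $m$ and $\eta(m)$ have the same sign, and the other members of $\mathrm{fa}(m)$ have the opposite sign.

**Condition 3.3 (No reversal).** Every reorientation has $\eta(m)=m$ for all units $m$.

**Theorem 3.1 (Every representation contains the true nodes).** *Consider a regular $M$-generic model satisfying Condition 3.1, and any observationally equivalent model with at most $M$ nodes. There is an analytic map $G:\tilde\Omega\to\overline\Omega$ with $\tilde{\boldsymbol\pi}=\boldsymbol\pi\circ G$ and $G(\mathbf V)\overset{d}{=}\mathbf U$. There is also a one-to-one map $\sigma$ from the true nodes to the competitor's nodes such that, near almost every point, $z_i\circ G$ is a strictly monotone function of $\tilde z_{\sigma(i)}$ for every $i$.*

For the random components of Remark 3.2, the conclusion holds almost surely against competitors of every finite size at once.

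**Theorem 3.2 (Characterization).** *A regular generic model is identifiable if and only if its graph satisfies Conditions 3.1, 3.2 and 3.3.*

Every reduced graph satisfying Condition 3.1 carries regular generic models; see Section A2.

**Corollary 3.1 (GaPM-CDM with unknown links).** *Consider a regular generic model with $\pi_j=F_j\{\sum_kq_{jk}g_{jk}(u_k)\}$, in which each item measuring several attributes has its own unit. It is identifiable if and only if both of the following hold.*

*(a) Every nonempty set $A$ of attributes, none of which has a single-attribute item, is measured by at least $|A|+1$ items.*

*(b) There is no nonempty set $A$ of attributes such that every item measuring $A$ measures exactly one attribute outside $A$, a different one for each item.*

Here an item measures $A$ if it measures some member of $A$. The example in Section 2.2 satisfies (a) and violates (b) with $A=\{3\}$.

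**Corollary 3.2 (Layered models).** *Consider a regular generic layered model with $D\ge1$.*

*(a) Under Condition 3.1, it coincides up to labels and scales with every observationally equivalent layered model that has no more nodes, whatever that model's depth and number of edges.*

*(b) If it is fully connected, it is identifiable if and only if each of the layers $1,\dots,D$ has at least $K+1$ nodes.*

Part (a) covers exploratory fitting with all edges left free. Part (b) shows that $K+1$ items suffice, however many unknown functions lie between them and the attributes.

### 3.4 Estimation

A binary test of fixed length has finitely many cell probabilities and cannot determine an unrestricted density. We therefore let $J$ grow with the number $N$ of independent respondents.

Fix a finite list of architectures $(K_0,\dots,K_{D-1})$. Both the depth $D\ge1$ and the number of attributes $K_0$ may vary over the list. Each item has its own node in layer $D$. Let $\nu=K_0+\dots+K_{D-1}$. For constants $c,\tau,B>0$, let $\mathcal C$ be the class of layered models with these architectures such that:

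- $\mathbf U$ follows a Gaussian copula whose correlation matrix $\boldsymbol\Sigma$ has eigenvalues at least $c$;
- the components are nonnegative and nondecreasing on $[0,1]$, may be zero, and satisfy $\sum_pg_{ip}(1)\le1$;
- the links are nondecreasing maps from $[0,1]$ to $[c,1-c]$;
- all these functions extend holomorphically to the complex $\tau$-neighborhood of $[0,1]$, with modulus at most $B$.

The sieve consists of the models in $\mathcal C$ with every function replaced by its piecewise linear interpolant on $L$ equally spaced inner knots. Let $\ell$ be the marginal log-likelihood of the binary responses. The estimator maximizes

$$N^{-1}\ell-\lambda_N\nu\tag{4}$$

over the sieve.

**Condition 3.4 (Item pool).** The true models belong to $\mathcal C$. They have fixed $\boldsymbol\Sigma$ and fixed layers $0,\dots,D-1$, and use the first $J$ items of an infinite sequence. Among the accumulation points of the item parameters $(F_j,(g_{o(j)p})_p)$ in the uniform norm, there are finitely many that form, together with the lower layers, a regular generic model satisfying Condition 3.1. Zero components are omitted from its graph.

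If items are drawn independently from a pool, every point of its support is almost surely an accumulation point. The remaining items need not be generic.

**Theorem 3.3 (Consistency and model selection).** *Suppose Condition 3.4 holds and $N,J\to\infty$. Put $\epsilon_N=J(\log N)^2/N+J/L^2$, and let the penalty $\lambda_N>0$ satisfy $\lambda_N\to0$ and $\epsilon_N/\lambda_N\to0$. Then (4) selects the true architecture with probability tending to one. After a permutation of the attributes,*

$$\max_{j\le J}\|\hat\pi_j-\pi_j\|_\infty+\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\longrightarrow0\quad\text{in probability}.$$

## 4. Discussions

The absence of rotational indeterminacy in the GaPM-CDM does not depend on the identity link, on a single additive layer, or on the Gaussian copula. Among regular generic analytic models, identifiability fails for exactly three reasons. A bottleneck can replace the attributes, a nested family can be substituted into a larger one, or additive equations can be solved in another monotone direction. Each can be checked from the graph.

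The results have limits. We assume analyticity, whereas Lachapelle et al. (2023) need only two derivatives in their one-layer setting. The polynomial $\Psi_M$ is obtained nonconstructively, so we give neither a bound on its derivative order nor a test of whether a particular parametric model is generic. Theorem 3.3 concerns a global maximizer over a sieve with smoothness constraints, and so does not cover the unconstrained sieve of Cárdenas-Hurtado et al. (2025). It also gives no rate. By Section 2.1, recovery cannot be uniform near linear models.

## Appendix A. Theoretical results

### A1. A lemma on formal power series

Let $\mathbb K$ be a field of characteristic zero and $R=\mathbb K[[v_1,\dots,v_m]]$. Let $x,w\in R$ have no constant terms, with $\nabla x(0)\ne0$. We call $w$ *transversal* to $x$ if $w=0$, or if $\nabla w(0)$ and $\nabla x(0)$ are linearly independent.

In either case there is a vector field $X$ with coefficients in $R$ such that $Xw=0$ and $(Xx)(0)\ne0$. In the first case take a suitable $\partial_\alpha$. In the second take a suitable $(\partial_\alpha w)\partial_\beta-(\partial_\beta w)\partial_\alpha$.

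**Lemma A1.** *Let $w_1,\dots,w_r$ be transversal to $x$, with repetitions allowed, and let $\kappa,c_1,\dots,c_r\in R$. Suppose that for every $d\ge1$ there are $b_1,\dots,b_r\in\mathbb K[[t]]$ such that*

$$\kappa x^d=\sum_{a=1}^rc_a\,b_a(w_a).$$

*Then $\kappa(0)=0$.*

*Proof.* Choose vector fields $X_a$ with $X_aw_a=0$ and $(X_ax)(0)\ne0$. Let $\mathcal D$ be the ring of differential operators with coefficients in $R$. In the left module $\mathcal D^r$, put

$$\mathbf c=(c_1,\dots,c_r),\qquad\mathcal I=\mathcal DX_1\times\dots\times\mathcal DX_r,\qquad\mathcal M=\mathcal D\mathbf c+\mathcal I.$$

The order of a vector is the largest order of its entries. Its symbol is its part of that order, with each $\partial_l$ replaced by a commuting variable $\zeta_l$.

The ring $R[\boldsymbol\zeta]$ is Noetherian. Hence the module generated by the symbols of elements of $\mathcal M$ is generated by the symbols of finitely many $W_1,\dots,W_q\in\mathcal M$. By cancelling symbols and inducting on the order, every $W\in\mathcal M$ of order at most $k$ can be written as $\sum_lB_lW_l$ with $\operatorname{ord}B_l\le k$. Write $W_l\equiv C_l\mathbf c\pmod{\mathcal I}$, and let $e\ge1$ exceed the orders of all the $C_l$. Then every such $W$ satisfies

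$$W\equiv B\mathbf c\pmod{\mathcal I}\quad\text{for some }B\in\mathcal D\text{ with }\operatorname{ord}B<k+e.\tag{A.1}$$

Put $E=X_1\cdots X_r$. If $A\in\mathcal D$ has order at most $k$, then $EA-(\prod_{l\ne a}X_l)AX_a$ has order at most $k+r-1$, because the leading terms cancel. Thus, modulo $\mathcal I$, multiplication by $E$ raises the order of a vector by at most $r-1$. It follows that $E^e\mathbf c$ is congruent to an element of $\mathcal M$ of order at most $e(r-1)$. By (A.1), $E^e\mathbf c\equiv B\mathbf c$ with $\operatorname{ord}B<er$.

Let $P=E^e-B$. Then $P\circ c_a\in\mathcal DX_a$, so $P$ annihilates $c_ab(w_a)$ for every $b$. Take $d=er$. The series $\kappa x^d$ has no terms of degree below $d$, and therefore

$$0=P(\kappa x^d)(0)=\kappa(0)\,d!\prod_{a=1}^r\{(X_ax)(0)\}^e.$$

Hence $\kappa(0)=0$. ∎

### A2. Construction of the exceptional set

A *formal network* over $\mathbb K$ is a graph with components $g_{ip}(t)=\sum_{l\ge1}\gamma_{ip,l}t^l$. Its nodes are the power series defined by (2). Expanding a model at a point and dropping constants gives a formal network over $\mathbb R$.

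Fix a reduced graph. Let $\Gamma$ be the strictly lower triangular matrix with entries $g'_{ip}(z_p)$, and let $T=(I-\Gamma)^{-1}$. The first $K$ columns of $T$ form the Jacobian of $(z_1,\dots,z_n)$. We use two facts about polynomials in the slopes $\gamma_{ip,1}$.

**(F1)** *For any two distinct nodes, some $2\times2$ minor of their gradients at $0$ is a nonzero polynomial.*

Choose real slopes node by node. If the earlier gradients are pairwise independent, the gradient of the next unit can be any vector in a space of dimension at least two. It can therefore avoid the finitely many lines spanned by the earlier gradients.

**(F2)** *Under Condition 3.1, for each unit $i$ there is a set $O$ of $K+1$ item nodes such that the minor of $T(0)$ with rows $O$ and columns $1,\dots,K,i$ is a nonzero polynomial.*

A set of at most $K$ nodes separating $\{1,\dots,K,i\}$ from the item nodes would have to be the attribute set. That set misses the paths starting at $i$. By Menger's theorem, there are therefore $K+1$ vertex-disjoint paths from $\{1,\dots,K,i\}$ to item nodes. Let $O$ be their endpoints. By the lemma of Lindström (1973) and Gessel and Viennot (1985), the minor is the signed sum, over vertex-disjoint path systems between these two sets, of the products of their slopes. Distinct systems give distinct monomials, so the sum is nonzero. This use of the two theorems follows Sullivant et al. (2010).

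The same argument with $K$ paths shows that, under Condition 3.1, linear components with suitable positive slopes and identity links give a regular model on the unit cube. Remark 3.2 then gives regular generic models.

**Lemma A2.** *Suppose the $\gamma_{ip,l}$ are algebraically independent over $\mathbb Q$. All series below have no constant term.*

*(a) If $m$ is a unit and $\sum_{i\le m}a_i(z_i)=0$ with $a_i\in\mathbb K[[t]]$, then $a_m''(0)=0$.*

*(b) Assume Condition 3.1. Consider a second formal network in variables $\mathbf v$, a vector $G$ of $K$ series in $\mathbf v$, and series $\Lambda_j\in\mathbb K[[t]]$ such that*

$$z_{o(j)}\circ G=\Lambda_j(\tilde z_{\tilde o(j)}),\qquad j=1,\dots,J.\tag{A.2}$$

*Let $p$ be a node of the first network, and suppose $x=z_p\circ G$ has $\nabla x(0)\ne0$. Then some $\tilde z_a$ is not transversal to $x$.*

*Proof.* In characteristic zero, any assignment of values on an algebraically independent set extends to a derivation of the field (Lang, 2002, Chapter VIII, §5). For an edge $p\to i$ and an integer $d\ge1$, take a derivation $\delta$ of $\mathbb K$ with $\delta\gamma_{ip,d}=1$ that vanishes on all the other $\gamma$'s.

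Let $\delta$ act on series coefficientwise. Each coefficient of a composition is an integer polynomial in the coefficients of its factors, and the product rule gives

$$\delta(f\circ G)=(\delta f)\circ G+(\nabla f\circ G)\,\delta G.$$

Applying this to (2) yields

$$\delta z_a=T_{ai}\,z_p^d\qquad\text{for every node }a.\tag{A.3}$$

(a) Take $i=m$ and any parent $p$ of $m$. Applying $\delta$ to the assumed identity gives

$$a_m'(z_m)z_p^d+\sum_{l\le m}(\delta a_l)(z_l)=0.$$

By (F1), there is a vector field $X$ with $Xz_p=0$ and $(Xz_m)(0)\ne0$. Applying it gives

$$a_m''(z_m)(Xz_m)\,z_p^d=-\sum_{l\le m,\ l\ne p}(Xz_l)\,(\delta a_l)'(z_l).$$

This holds for every $d$, with multipliers $Xz_l$ that do not depend on $d$. Each $z_l$ on the right is transversal to $z_p$ by (F1). Lemma A1 gives $a_m''(0)=0$.

(b) If $p$ is an item node, the claim follows directly from (A.2). Otherwise $p$ has a child $i$. Take $O$ from (F2), and write $\mathbf y=z_O\circ G$. By (A.3),

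$$\delta\mathbf y=(T_{Oi}\circ G)\,x^d+(\nabla z_O\circ G)\,\delta G.$$

The last term is a combination of the $K$ columns of $\nabla z_O\circ G$. Consequently,

$$\det[\,\nabla z_O\circ G\mid\delta\mathbf y\,]=\kappa x^d,\qquad\kappa=\det[\,\nabla z_O\mid T_{Oi}\,]\circ G,\tag{A.4}$$

and $\kappa(0)\ne0$ by (F2).

Now compute $\delta\mathbf y$ from the second network. Its attributes satisfy $\delta\tilde z_a=0$, and its units satisfy

$$\delta\tilde z_a=\sum_{b\in\widetilde{\mathrm{pa}}(a)}\{(\delta\tilde g_{ab})(\tilde z_b)+\tilde g'_{ab}(\tilde z_b)\,\delta\tilde z_b\}.$$

The same rule applies to $\Lambda_j(\tilde z_{\tilde o(j)})$. By induction, the left side of (A.4) is a linear combination of the series $(\delta\tilde g_{ab})(\tilde z_b)$ and $(\delta\Lambda_j)(\tilde z_{\tilde o(j)})$. Its coefficients are series that do not depend on $\delta$. If every $\tilde z_a$ were transversal to $x$, Lemma A1 would give $\kappa(0)=0$, a contradiction. ∎

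**Lemma A3.** *For each $M$ there is a nonzero integer polynomial $\Psi$ in finitely many $\gamma_{ip,l}$ with the following property. Over $\mathbb R$, and for second networks with at most $M$ nodes, Lemma A2 remains true when algebraic independence is replaced by $\Psi(\boldsymbol\gamma)\ne0$.*

*Proof.* Enumerate the nonzero integer polynomials in the $\gamma_{ip,l}$ as $P_1,P_2,\dots$. If the claim fails, then for each $k$ there is a real counterexample with $P_1\cdots P_k(\boldsymbol\gamma)\ne0$.

The *type* of a counterexample records which part fails and at which node. For part (b), it also records the second graph with its item attachments, which $\tilde z_a$ vanish, and which first derivatives and $2\times2$ gradient minors are nonzero at $0$. There are finitely many types, so we may pass to a subsequence of one type. Being a counterexample of that type is a countable system of integer polynomial equations and inequations in the coefficients of the series.

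Let $\mathbb K$ be the field of real sequences modulo equality on a member of a fixed nonprincipal ultrafilter. The sequences of coefficients define series over $\mathbb K$ that satisfy the same system. Each $P_k(\boldsymbol\gamma)$ is nonzero in all but finitely many counterexamples, and hence is nonzero in $\mathbb K$. The $\gamma_{ip,l}$ are thus algebraically independent in $\mathbb K$, contradicting Lemma A2. ∎

We define $\Psi_M$ as the product of $\Psi$, one minor from (F1) for each pair of nodes, and one determinant for each node with children. If $p$ has $r$ children, this determinant is $\det(\gamma_{ip,l})$, with $i$ ranging over the children and $l=2,\dots,r+1$. By analyticity, an $M$-generic model has two further properties.

- **(G1)** At almost every point, distinct nodes have linearly independent gradients.
- **(G2)** For each $p$, the components applied to $z_p$ are linearly independent modulo affine functions on every open subinterval of its range.

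### A3. Proof of Theorem 3.1

The map $\boldsymbol\pi$ is an injective analytic immersion on the compact set $\overline\Omega$, so it embeds a neighborhood of that set. Observational equivalence and continuity give $\tilde{\boldsymbol\pi}(\tilde\Omega)\subseteq\boldsymbol\pi(\overline\Omega)$. Hence $G=\boldsymbol\pi^{-1}\circ\tilde{\boldsymbol\pi}$ is analytic, and $G(\mathbf V)\overset{d}{=}\mathbf U$.

In particular, $G(\mathbf v)\in\Omega$ for almost every $\mathbf v$, and preimages of null sets are null. By Sard's theorem, $\nabla G$ has rank $K$ almost everywhere. Identity (A.2) holds with $\Lambda_j=F_j^{-1}\circ\tilde F_j$.

Fix a true node $p$ and let $x=z_p\circ G$. Suppose that, for every nonconstant $\tilde z_a$, the gradients of $x$ and $\tilde z_a$ are independent somewhere. By analyticity, they are independent almost everywhere. Choose a point $\mathbf v$ where all these independences hold, $\nabla x\ne0$, and $\Psi_M(\boldsymbol\gamma(G(\mathbf v)))\ne0$. The Taylor expansions at this point contradict part (b) of Lemma A2, in the form given by Lemma A3.

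Thus some nonconstant $\tilde z_{\sigma(p)}$ has gradient everywhere linearly dependent with that of $x$. Both gradients are nonzero almost everywhere. Near each such point, either function is an analytic function of the other with nonzero derivative. Finally, (G1) and the rank of $\nabla G$ show that $\sigma$ is one-to-one. ∎

### A4. Proof of Theorem 3.2

On a nonempty connected open subset of $\Omega$, a *relation* is a tuple $(a_1,\dots,a_n)$ of univariate analytic functions, each taken modulo constants, such that $\sum_ia_i(z_i)$ is constant. These are the abelian relations of web geometry (Pereira and Pirio, 2015). The *support* of a relation is the set of $i$ with $a_i$ nonconstant. Each unit $m$ gives a relation $R_m$, with entry $t$ at $m$ and entry $-g_{mp}$ at each parent $p$.

**Lemma A4.** *In a regular generic model, the $R_m$ form a basis of the relations. The support of $\sum_mc_mR_m$ is the union of the families $\mathrm{fa}(m)$ with $c_m\ne0$.*

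*Proof.* Let $m$ be the last node in the support of a nonzero relation. It is a unit, since the attributes are independent coordinates. By Lemmas A2(a) and A3, $a_m''(z_m)=0$ almost everywhere, so $a_m$ is affine. Subtracting a multiple of $R_m$ removes $m$ from the support and adds no later node. By induction, the $R_m$ span the relations.

The entry of $\sum_mc_mR_m$ at $p$ is $c_pt-\sum_{m:\,p\in\mathrm{pa}(m)}c_mg_{mp}(t)$, where $c_p=0$ for attributes. By (G2), it is constant only if all its coefficients vanish. This gives the support formula and linear independence. ∎

**Sufficiency.** Take an observationally equivalent model with at most $n$ nodes. Steps 1 and 2 use only Condition 3.1.

*Step 1: matching the nodes.* By Theorem 3.1, $\sigma$ is a bijection, and we label the competitor's nodes so that it is the identity. At almost every point, the gradients of the competitor's attributes lie in the row space of $\nabla G$, which has dimension $K$. Hence $\tilde K=K$.

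Choose a small ball that $G$ maps diffeomorphically into $\Omega$ and on which

$$\tilde z_i=\phi_i(z_i\circ G),\qquad\phi_i'\ne0,\qquad i=1,\dots,n.$$

Let $s_i$ be the sign of $\phi_i'$. By (A.2) and (G1), $\tilde o=o$. Since the $\Lambda_j$ are nondecreasing, item nodes have sign $+1$.

*Step 2: matching the families.* List the competitor's units as $a_1,\dots,a_{n-K}$, with parents before children. Let $W_q$ consist of the competitor's attributes together with $a_1,\dots,a_q$.

The equation defining $a_q$ gives a relation $\tilde R_q$ on the image of the ball. Its entry at $a_q$ is $\phi_{a_q}$, and its entry at a competitor parent $p$ is $-\tilde g_{a_qp}\circ\phi_p$. Its support contains $a_q$ and lies in $W_q$. These $n-K$ relations are therefore independent, and so form a basis by Lemma A4.

By this triangular structure, the relations supported in $W_q$ form a space of dimension $q$. By Lemma A4, exactly $q$ true families lie in $W_q$. Thus exactly one true unit $m$ has $a_q\in\mathrm{fa}(m)\subseteq W_q$. Put $\eta(m)=a_q$. This defines a bijection from the true units to the competitor's units, and

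$$\tilde R_q=c_mR_m+\sum_{m'}c_{m,m'}R_{m'},\qquad c_m\ne0,\tag{A.5}$$

where the sum is over families contained in $W_{q-1}$. The support formula gives

$$\mathrm{fa}(m)\subseteq\widetilde{\mathrm{fa}}(\eta(m)),\qquad\text{and}\qquad\mathrm{fa}(m')\subseteq\widetilde{\mathrm{pa}}(\eta(m))\ \text{ whenever }c_{m,m'}\ne0.\tag{A.6}$$

*Step 3: orienting the families.* Suppose the competitor has no more edges than the true model. Summing the family sizes in (A.6) shows that $\mathrm{fa}(m)=\widetilde{\mathrm{fa}}(\eta(m))$ for every $m$. By Condition 3.2 and (A.6), the sum in (A.5) vanishes, so $\tilde R_q=c_mR_m$.

Compare the signs of the derivatives of the entries. If $\eta(m)=m$, then $s_p=\operatorname{sign}c_m$ throughout $\mathrm{fa}(m)$. If $\eta(m)\ne m$, then $s_m=s_{\eta(m)}=-\operatorname{sign}c_m$, while $s_p=\operatorname{sign}c_m$ for the other members. The competitor's graph is acyclic, so $(s,\eta)$ is a reorientation. Condition 3.3 gives $\eta(m)=m$ for every $m$.

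*Step 4: matching the functions.* We now know that the competitor's relation at each unit $m$ is $c_mR_m$. The signs are constant on families, and every node has a path to an item node. Hence all signs and all $c_m$ are positive. On the ball,

$$\tilde z_m=c_m\,z_m\circ G+\text{const},\qquad\tilde g_{mp}(\tilde z_p)=c_m\,g_{mp}(z_p\circ G)+\text{const}.\tag{A.7}$$

By analyticity, these identities hold throughout $\tilde\Omega$. The first defines the affine maps $h_m$.

Each attribute $k$ has a child or carries an item. Inverting $g_{mk}$ in (A.7), or using (A.2), shows that $G_k(\mathbf v)=h_k(v_k)$. The function $h_k$ is analytic, nondecreasing and nonconstant, so it is strictly increasing. Thus $G=\mathbf h$, and (3) follows from (A.2) and (A.7).

**Necessity.** For each condition, we show that its failure gives an observationally equivalent model that is no larger and does not satisfy (3).

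*Condition 3.1.* Let $C$ be a separating set of at most $K$ nodes other than the attribute set. Let $S$ be the set of nodes having a path to an item node that avoids $C$. Then $S$ contains no attribute. All item nodes, and all parents of nodes in $S$, lie in $C\cup S$.

Keep only $C\cup S$, and delete the edges into $C$. This gives a network with attributes $C$ and with $\boldsymbol\pi=\tilde{\boldsymbol\pi}\circ z_C$. Regularity forces $|C|=K$ and makes $z_C$ a diffeomorphism from $\Omega$ onto an open set. Taking $\mathbf V=z_C(\mathbf U)$ gives an observationally equivalent model. It has fewer nodes, because some original attribute is not in $C$.

In the remaining two constructions, each new node is a strictly monotone function of the old node with the same label. If (3) held, injectivity of $\boldsymbol\pi$ would force $\mathbf h=\boldsymbol\pi^{-1}\circ\tilde{\boldsymbol\pi}$. By (G1), each node would then have to be matched with itself. It therefore suffices to rule out that matching.

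*Condition 3.2.* If $\mathrm{fa}(m)\subseteq\mathrm{fa}(i)$ with $m\ne i$, acyclicity gives $\mathrm{fa}(m)\subseteq\mathrm{pa}(i)$. Add

$$\varepsilon\Big\{z_m-\sum_pg_{mp}(z_p)\Big\}=0$$

to the equation for $z_i$. For small $\varepsilon\ne0$, all components remain increasing. The graph and all node values are unchanged, but $g_{im}(t)$ becomes $g_{im}(t)+\varepsilon t$. This violates (3).

*Condition 3.3.* Take a reorientation with $\eta(m_0)\ne m_0$ for some $m_0$. Put $\tilde z_i=s_i\,g_{mi}(z_i)$ if $i=\eta(m)$ for some $m\ne i$, and put $\tilde z_i=s_iz_i$ otherwise. Solve the equation of each family for its head. By rules 3 and 4, this writes $\tilde z_{\eta(m)}$ as a sum of increasing analytic functions of the other $\tilde z_p$ in the family. By rule 1, the new links are increasing.

By rule 2, we obtain a network with the same numbers of nodes and edges. Its attributes are the $K$ nodes that are not heads. Since $\boldsymbol\pi$ factors through them, they form a diffeomorphic image of $\mathbf U$, as before. The two models are observationally equivalent, but the edge between $m_0$ and $\eta(m_0)$ has changed direction. This violates (3). ∎

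### A5. Proofs of the corollaries

*Proof of Corollary 3.1.* Condition 3.2 holds because no unit is a parent. Consider a separating set, and let $A$ be the set of attributes outside it. No member of $A$ can carry an item, and the set must contain every child of $A$. Conversely, for any such $A$, the other attributes together with the children of $A$ form a separating set. Thus Condition 3.1 is equivalent to (a).

In a reorientation, all units are positive because they are item nodes. If some head changes, the set $A$ of negative attributes is nonempty, and none of its members carries an item. By rules 3 and 4, every child of $A$ has exactly one parent outside $A$, namely its head. Heads are distinct, so (b) fails.

Conversely, suppose $A$ violates (b). Make $A$ negative and all other nodes positive. Give each child of $A$ its parent outside $A$ as head, and leave the other heads unchanged. The new graph is acyclic, as seen by listing $A$, its children, the other attributes and the other units in that order. Thus Condition 3.3 is equivalent to (b), and Theorem 3.2 applies. ∎

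*Proof of Corollary 3.2.* (a) Steps 1 and 2 of Section A4 apply. By (A.6), each true family $\mathrm{fa}(m')$ contains $\eta(m')$ and one of its competitor parents. It therefore meets two of the competitor's layers and cannot lie in a competitor parent set. Hence the sum in (A.5) vanishes.

We show by downward induction that true layer $l$ lies in competitor layer $l+\tilde D-D$, and that $\eta$ fixes its nodes when $l\ge1$. The inclusion holds for $l=D$ because $\tilde o=o$. Suppose it holds for some $l\ge1$, and that $\eta$ fixes all higher layers. By Condition 3.1, layer $l$ has more than $K$ nodes. It thus lies in a competitor layer other than layer 0, and its nodes are competitor units.

Each node $m$ of layer $l$ is therefore the head of a family containing it. That family belongs to $m$ or to a child of $m$. The children are their own heads, so $\eta(m)=m$. Every node of layer $l-1$ has a child, so (A.6) gives the inclusion for $l-1$. This completes the induction, and Step 4 finishes the proof.

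(b) In a fully connected graph, a set separates the attributes from the item nodes exactly when it contains a whole layer. Hence Condition 3.1 is the stated condition on the widths. Condition 3.2 holds in every layered graph.

It remains to check Condition 3.3 when the widths exceed $K$. If $\eta(m)\ne m$, then $\eta(m)$ lies in the preceding layer. Because heads are distinct, it is an attribute or a unit whose own head has changed. By induction, at most $K$ heads change in each layer. Each layer $l\ge1$ thus has a unit that keeps its head, and rule 3 makes the signs constant on layer $l-1$. Rule 4 requires parents of both signs, so no head changes. Theorem 3.2 now applies. ∎

### A6. Proof of Theorem 3.3

Below, $C$ denotes constants that do not depend on $N$, $J$ or $L$. Let $P$ be the true distribution of $\mathbf Y$, let $\ell_0$ be its log-likelihood, and let $\nu_0$ be the true value of $\nu$. Put $H^2(P,P')=1-\sum_{\mathbf y}\sqrt{P(\mathbf y)P'(\mathbf y)}$.

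*Step 1: a likelihood bound.* This step follows the usual finite-net argument (Barron and Cover, 1991). The functions in $\mathcal C$ have uniformly bounded first and second derivatives. Changing each of them by at most $\delta$ changes every IRF by at most $C\delta$. It therefore changes every response probability by a factor between $e^{-CJ\delta}$ and $e^{CJ\delta}$. Interpolation has $\delta\le CL^{-2}$.

Every response probability is at least $c^J$, and the copula is Lipschitz in $\boldsymbol\Sigma$ in total variation. Changing $\boldsymbol\Sigma$ by at most $c^J/N$ thus changes the log-probabilities by at most $C/N$.

The bounded holomorphic function class has a uniform $\delta$-net of log-cardinality $O(\log^2(1/\delta))$ (Kolmogorov and Tikhomirov, 1959). Taking $\delta=1/N$, we obtain a finite set $\mathcal N\subset\mathcal C$ with

$$\log|\mathcal N|\le CJ(\log N)^2\le CN\epsilon_N.$$

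Each sieve model has a representative in $\mathcal N$ with the same architecture. Their IRFs and correlation matrices differ by $o(1)$ uniformly, and their log-probabilities differ by at most $C\epsilon_N$.

For a member of $\mathcal N$ with distribution $P'$, Markov's inequality for the square root of the likelihood ratio gives

$$\mathbb P\{\ell(P')-\ell_0>-2NH^2(P,P')+2t\}\le e^{-t}.$$

Take $t=\log|\mathcal N|+\log N$ and apply a union bound. The interpolant of the true model has log-likelihood at least $\ell_0-CN\epsilon_N$. Comparing its value of (4) with that of the estimator shows that, with probability at least $1-1/N$, the estimator's representative $\hat P$ satisfies

$$2H^2(P,\hat P)+\lambda_N(\hat\nu-\nu_0)\le C\epsilon_N.$$

On this event, $\hat\nu\le\nu_0$ for large $N$, and $H^2(P,\hat P)\le C\epsilon_N+\lambda_N\nu_0\to0$.

It remains to consider a deterministic sequence of fitted models in $\mathcal C$ with $\nu\le\nu_0$ whose total variation distance from $P$ tends to zero. It suffices to show that every subsequence has a further subsequence on which the architecture is correct and the errors tend to zero.

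*Step 2: reduction to finitely many items.* The function class is compact by Montel's theorem. Pass to a subsequence on which the fitted architecture is fixed, and the fitted lower layers and correlation matrices converge.

Let $\mathbf f=(f_1,\dots,f_r)$ be the IRFs of the accumulation points in Condition 3.4. For each $a\le r$, there are sets $A_a\subseteq\{1,\dots,J\}$ with $|A_a|\to\infty$ on which the true item parameters converge uniformly to the $a$th point. Cover the compact space of fitted item parameters by at most $|A_a|^{1/2}$ balls whose radii tend to zero. One ball contains the fitted parameters of a set $B_a\subseteq A_a$ with $|B_a|\ge|A_a|^{1/2}$. Along a further subsequence, these fitted parameters converge uniformly.

The limits define a layered model with $r$ items, IRFs $\tilde{\mathbf f}$, attributes $\mathbf V$, and at most $\nu_0+r$ nodes. Let $\bar{\mathbf Y}$ be the vector of mean responses over $B_1,\dots,B_r$. Its conditional variances tend to zero. It therefore converges in distribution to $\mathbf f(\mathbf U)$ under the true models, and to $\tilde{\mathbf f}(\mathbf V)$ under the fitted models. These limits agree because the total variation distance vanishes.

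Corollary 3.2(a) shows that the architectures agree and that (3) holds. Both copulas have uniform margins, so $\mathbf h$ is the identity. After a permutation of the attributes, $\tilde{\mathbf f}=\mathbf f$, and the limiting correlation matrix is $\boldsymbol\Sigma$.

*Step 3: the remaining items.* With this permutation, let $j=j(N)$ be an item with the largest IRF error. Along a further subsequence, its true and fitted IRFs converge uniformly to functions $\pi^*$ and $\tilde\pi^*$. For continuous $\psi$ on $[0,1]^r$, take limits of $\mathbb E\{Y_j\psi(\bar{\mathbf Y})\}$ under the two models. This gives

$$\mathbb E\big[\{\pi^*(\mathbf U)-\tilde\pi^*(\mathbf U)\}\,\psi(\mathbf f(\mathbf U))\big]=0.$$

The map $\mathbf f$ is continuous and one-to-one on the closed cube, so we can choose $\psi$ with $\psi\circ\mathbf f=\pi^*-\tilde\pi^*$. The density of $\mathbf U$ is positive, and hence $\pi^*=\tilde\pi^*$. The largest IRF error therefore tends to zero. ∎
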